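\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\be}{\mathbf e}
\newcommand{\T}{\mathsf T}

\begin{document}
\title{Nuclear Norms of a Tensor and its Flattenings via Parseval's Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hu proved that the nuclear norm of a real $I\times J\times K$ tensor lies between the nuclear norm of its flattening in mode $1$ and $\sqrt{\min\{J,K\}}$ times that number, and that both bounds are sharp. We obtain both bounds from the definitions and one instance of Parseval's identity, and check sharpness in all dimensions by one example. No singular value decomposition, rank one decomposition formula or inequality between matrix norms is needed. The same argument gives Hu's bounds for real tensors of every order $N\geq3$, without induction. As a supplement, we determine the tensors that attain the upper bound.
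\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}
The nuclear norm is the standard convex substitute for rank in matrix completion \cite{candes-recht}, and it plays the same part for tensors \cite{yuan-zhang}. For tensors it is NP-hard to compute \cite{friedland-lim}, and one often works with the nuclear norms of matrix flattenings instead \cite{gandy-recht-yamada}. Hu \cite[Theorem~4.4]{hu} found how much can be lost in this exchange for a real $I\times J\times K$ tensor: flattening in mode $1$ never increases the nuclear norm, and it decreases it by at most the factor $\sqrt{\min\{J,K\}}$.

Several proofs are known. Hu gets the lower bound by duality. For the upper bound he takes a singular value decomposition of the flattening, then one of each reshaped singular vector, and applies the formula for the nuclear norm as a minimum over rank one decompositions. Friedland and Lim \cite[Section~9]{friedland-lim} start from alternative characterizations of the tensor norms, and replace the dimensions by multilinear ranks. Li \cite{li} and Chen and Li \cite{chen-li} compare a tensor with its slices, and in \cite{chen-li} with its flattenings, through general inequalities for partitioned tensors; see also Kong \cite{kong}. Closest to this article is the proof of Wang, Dao Duc, Fischer and Song \cite[Section~4]{wang}, who compare spectral norms and then dualize. They get one inequality from a monotonicity statement. They reduce the other to the matrix inequality between the Frobenius and spectral norms, and reach higher orders by merging two modes at a time.

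We keep the passage through spectral norms from \cite{wang} and replace the remaining steps by one identity. It writes the squared spectral norm of the flattening as a maximum of sums of $J$ nonnegative terms, and the largest possible value of a single term is the squared spectral norm of the tensor. Both bounds are read off together, and the reading is the same for every order. The identity is just Parseval's, and summing squares over fibres or slices is a familiar device, see \cite[Lemma~5.1]{hu}, \cite{li} and \cite[Section~2.1]{lnsu}. What we claim is an economy of means, which for order three is modest, since the argument of \cite{wang} is already short. Because the basis in the identity is arbitrary, it also yields the nuclear norm refinement of \cite{friedland-lim} and the cases of equality in the upper bound. The latter extends a result of Li, Nakatsukasa, Soma and Uschmajew \cite{lnsu}.

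Section~\ref{sec:norms} fixes the definitions. The complete proof for $3$-tensors consists of Lemma~\ref{lem:parseval}, Proposition~\ref{prop:spectral} and Theorem~\ref{thm:main}. Higher orders and the cases of equality are treated in Section~\ref{sec:general}.

\section{Tensor Norms}\label{sec:norms}
All tensors are real, and $\langle\cdot,\cdot\rangle$ denotes the entrywise inner product. Vectors carry the Euclidean norm, and $\be_1,\be_2,\dots$ are the standard basis vectors. For $\cB=(b_{ijk})\in\R^{I\times J\times K}$, $\bx\in\R^I$ and $\by\in\R^J$, let $\cB(\bx,\by)\in\R^K$ be the vector with $k$th entry $\sum_{i,j}b_{ijk}x_iy_j$. The \textit{spectral norm} of $\cB$ is
\begin{equation}\label{spectral}
\|\cB\|:=\max_{\|\bx\|=\|\by\|=\|\bz\|=1}\langle\cB,\bx\otimes\by\otimes\bz\rangle=\max_{\|\bx\|=\|\by\|=1}\|\cB(\bx,\by)\|,
\end{equation}
where the second expression results from maximizing over $\bz$. The \textit{nuclear norm} is defined, as in \cite{hu}, by duality:
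\begin{equation}\label{nuclear}
\|\cA\|_\ast:=\max\{\langle\cA,\cB\rangle:\|\cB\|\leq1\}.
\end{equation}
Neither norm changes when the modes are permuted. For matrices, in the same way,
\[
\|B\|:=\max_{\|\bx\|=\|\bz\|=1}\langle B,\bx\otimes\bz\rangle=\max_{\|\bx\|=1}\|B^\T\bx\|,\qquad \|A\|_\ast:=\max\{\langle A,B\rangle:\|B\|\leq1\}.
\]
A tensor product of unit vectors has nuclear norm $1$: its pairing with anything of spectral norm at most $1$ is at most $1$, and its pairing with itself is $1$.

\section{Matrix Flattening}\label{sec:flatten}
The \textit{flattening of $\cB$ in mode $1$} is the $I\times JK$ matrix $B_{(1)}$ that has $b_{ijk}$ in row $i$ and column $(j,k)$. The flattenings $B_{(2)}$ and $B_{(3)}$ have their rows indexed by $j$ and by $k$. Flattening only rearranges entries, so
\begin{equation}\label{flat}
\|A_{(1)}\|_\ast=\max\{\langle\cA,\cB\rangle:\|B_{(1)}\|\leq1\}.
\end{equation}

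\begin{lemma}[Parseval]\label{lem:parseval}
For every $\cB\in\R^{I\times J\times K}$, every $\bx\in\R^I$ and every orthonormal basis $\by_1,\dots,\by_J$ of $\R^J$,
\begin{equation}\label{identity}
\|B_{(1)}^\T\bx\|^2=\sum_{j=1}^J\|\cB(\bx,\by_j)\|^2.
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathbf c_k\in\R^J$ have $j$th entry $\sum_ib_{ijk}x_i$. The left side is $\sum_k\|\mathbf c_k\|^2$ and the right side is $\sum_k\sum_j\langle\mathbf c_k,\by_j\rangle^2$.
\end{proof}

\section{Bounds from the Identity}\label{sec:bound}

\begin{proposition}[Spectral Norms]\label{prop:spectral}
Every $\cB\in\R^{I\times J\times K}$ satisfies $\|\cB\|\leq\|B_{(1)}\|\leq\sqrt J\,\|\cB\|$.
\end{proposition}

\begin{proof}
Let $\bx$ be a unit vector. By \eqref{spectral}, each of the $J$ terms on the right of \eqref{identity} is at most $\|\cB\|^2$, and the first term equals $\|\cB\|^2$ for a suitable choice of $\bx$ and of the basis.
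\end{proof}

This is all that Hu's theorem requires.

\begin{theorem}[Hu's Relation]\label{thm:main}
Every $\cA\in\R^{I\times J\times K}$ satisfies
\begin{equation}\label{relation}
\|A_{(1)}\|_\ast\leq\|\cA\|_\ast\leq\sqrt{\min\{J,K\}}\,\|A_{(1)}\|_\ast.
\end{equation}
For all $I,J,K$, each bound is attained by a nonzero tensor. Permuting the modes gives the corresponding statements for $A_{(2)}$ and $A_{(3)}$.
\end{theorem}

\begin{proof}
Exchanging modes $2$ and $3$ only permutes the columns of $A_{(1)}$, so assume $J\leq K$. By Proposition~\ref{prop:spectral},
\[
\{\cB:\|B_{(1)}\|\leq1\}\subseteq\{\cB:\|\cB\|\leq1\}\subseteq\{\cB:\|B_{(1)}\|\leq\sqrt J\}.
\]
By \eqref{nuclear} and \eqref{flat}, the maxima of $\langle\cA,\cB\rangle$ over these three sets are the three members of \eqref{relation}.

For sharpness, take $\cA=\sum_{j=1}^r\be_1\otimes\be_j\otimes\be_j$ with $1\leq r\leq J$. The matrix $A_{(1)}$ has one nonzero row, of length $\sqrt r$, so $\|A_{(1)}\|_\ast=\sqrt r$. Since $\cA(\bx,\by)=x_1(y_1,\dots,y_r,0,\dots,0)^\T$, we have $\|\cA\|\leq1$, and hence $\|\cA\|_\ast\geq\langle\cA,\cA\rangle=r$. The triangle inequality gives $\|\cA\|_\ast\leq r$. Thus $r=1$ attains the lower bound and $r=J$ attains the upper bound.
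\end{proof}

The refinement of Friedland and Lim \cite[Section~9]{friedland-lim} amounts to a choice of basis in \eqref{identity}. Put $r_n:=\operatorname{rank}A_{(n)}$, and let $P$ be the orthogonal projection onto the column space of $A_{(2)}$. Given $\cB$ with $\|\cB\|\leq1$, define $\mathcal C$ by $C_{(2)}=PB_{(2)}$. Then $\langle\cA,\mathcal C\rangle=\langle\cA,\cB\rangle$ and $\mathcal C(\bx,\by)=\cB(\bx,P\by)$. For a unit vector $\bx$ and an orthonormal basis of eigenvectors of $P$, the sum \eqref{identity} for $\mathcal C$ has at most $r_2$ nonzero terms, each at most $1$. So $\|C_{(1)}\|\leq\sqrt{r_2}$, and $\langle\cA,\cB\rangle\leq\sqrt{r_2}\,\|A_{(1)}\|_\ast$. By symmetry, $\min\{J,K\}$ may be replaced by $\min\{r_2,r_3\}$ in \eqref{relation}.

\section{Generalization}\label{sec:general}
Let $N\geq3$. The spectral norm on $\R^{I_1\times\dots\times I_N}$ is the largest inner product with a tensor product of $N$ unit vectors, and the nuclear norm is again given by \eqref{nuclear}. The flattening $A_{(n)}$ has its rows indexed by the $n$th index. Put
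\[
D:=I_2\cdots I_{N-1},
\]
and let $S\subset\R^D$ be the set of tensor products $\mathbf w_2\otimes\dots\otimes\mathbf w_{N-1}$ of unit vectors $\mathbf w_n\in\R^{I_n}$. Reading the middle indices of $\cB$ as a single index defines $\cB(\bx,\by)\in\R^{I_N}$ for $\bx\in\R^{I_1}$ and $\by\in\R^D$. This does not alter $B_{(1)}$, so \eqref{identity} holds with $J=D$, while \eqref{spectral} becomes
\begin{equation}\label{spectral-general}
\|\cB\|=\max\{\|\cB(\bx,\by)\|:\|\bx\|=1,\ \by\in S\}.
\end{equation}
Every element of $S$ belongs to an orthonormal basis of $\R^D$ contained in $S$: complete each factor to an orthonormal basis and take all products. From now on \eqref{identity} is used only with such bases.

\begin{theorem}[Hu's General Relation {\cite[Theorem~5.2]{hu}}]\label{thm:general}
Every $\cA\in\R^{I_1\times\dots\times I_N}$ satisfies
\begin{equation}\label{relation-general}
\|A_{(1)}\|_\ast\leq\|\cA\|_\ast\leq\sqrt D\,\|A_{(1)}\|_\ast.
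\end{equation}
If $I_1\leq\dots\leq I_N$, the same bounds hold with $\|A_{(1)}\|_\ast$ replaced by any $\|A_{(n)}\|_\ast$, and hence by the average $\frac1N\sum_{n=1}^N\|A_{(n)}\|_\ast$.
\end{theorem}

\begin{proof}
With \eqref{spectral-general} in place of \eqref{spectral}, the proof of Proposition~\ref{prop:spectral} gives $\|\cB\|\leq\|B_{(1)}\|\leq\sqrt D\,\|\cB\|$, and \eqref{relation-general} follows as in Theorem~\ref{thm:main}. For the last assertion, move mode $n$ to the first place and a largest remaining mode to the last. The middle dimensions then have product at most $D$.
\end{proof}

Rank one tensors attain the lower bound. The upper bound is attained when all terms of \eqref{identity} are equal, as the next result shows. Here, and only here, we use the singular value decomposition and the fact that the nuclear norm of a matrix is the sum of its singular values.

\begin{proposition}[Equality Criterion]\label{prop:equality}
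A tensor $\cA\in\R^{I_1\times\dots\times I_N}$ satisfies $\|\cA\|_\ast=\sqrt D\,\|A_{(1)}\|_\ast$ if and only if, for each $\bx\in\R^{I_1}$, the function $\by\mapsto\|\cA(\bx,\by)\|$ is constant on $S$.
\end{proposition}

\begin{proof}
We may assume $\cA\neq0$. Let $A_{(1)}=\sum_i\sigma_i\bu_i\bv_i^\T$ be a singular value decomposition with all $\sigma_i>0$. Note that the map $\by\mapsto\cA(\bx,\by)$ is determined by the vector $A_{(1)}^\T\bx$. So the stated condition depends only on the row space of $A_{(1)}$.

Suppose that the condition holds. Then it also holds for the tensor $\cB$ with $B_{(1)}=\sqrt D\sum_i\bu_i\bv_i^\T$. For a unit vector $\bx$ and $\by\in S$, identity \eqref{identity} gives
\[
D\,\|\cB(\bx,\by)\|^2=\|B_{(1)}^\T\bx\|^2\leq D.
\]
Thus $\|\cB\|\leq1$ and $\|\cA\|_\ast\geq\langle\cA,\cB\rangle=\sqrt D\sum_i\sigma_i$, so the upper bound in \eqref{relation-general} is attained.

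Conversely, suppose that some $\cB$ with $\|\cB\|\leq1$ satisfies
\[
\sqrt D\sum_i\sigma_i=\langle\cA,\cB\rangle=\sum_i\sigma_i\langle B_{(1)}^\T\bu_i,\bv_i\rangle.
\]
Since $\|B_{(1)}\|\leq\sqrt D$, this forces $B_{(1)}^\T\bu_i=\sqrt D\,\bv_i$ for all $i$. Given $\bx$, put $\bx':=D^{-1/2}\sum_i\sigma_i\langle\bu_i,\bx\rangle\bu_i$. Then
\[
B_{(1)}^\T\bx'=A_{(1)}^\T\bx\qquad\text{and}\qquad\|B_{(1)}^\T\bx'\|^2=D\,\|\bx'\|^2.
\]
Each of the $D$ terms of \eqref{identity} for $\cB$ and $\bx'$ is at most $\|\bx'\|^2$, so each equals $\|\bx'\|^2$. As the basis may contain any $\by\in S$, we get $\|\cA(\bx,\by)\|=\|\cB(\bx',\by)\|=\|\bx'\|$ throughout $S$.
\end{proof}

For $N=3$ and $J\leq K$, the criterion can be checked on the slices $M_i:=(a_{ijk})_{j,k}$. It says that $MM^\T$ is a scalar matrix for every $M=\sum_ix_iM_i$. So the upper bound in \eqref{relation} is attained exactly when all the matrices $M_iM_l^\T+M_lM_i^\T$ are scalar.

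Sharpness of the upper bound for $N\geq4$ was left open in \cite[Section~5]{hu}. It depends on the dimensions.

\begin{corollary}[Sharpness]\label{cor:sharp}
The constant $\sqrt D$ in \eqref{relation-general} is optimal on $\R^{I_1\times\dots\times I_N}$ if and only if there is a multilinear map $f:\R^{I_2}\times\dots\times\R^{I_{N-1}}\to\R^{I_N}$ with
\begin{equation}\label{orthogonal}
\|f(\mathbf w_2,\dots,\mathbf w_{N-1})\|=\|\mathbf w_2\|\cdots\|\mathbf w_{N-1}\|
\end{equation}
for all $\mathbf w_2,\dots,\mathbf w_{N-1}$. For $N\geq4$ and $I_2=\dots=I_N=n$, this happens exactly when $n\in\{1,2,4,8\}$.
\end{corollary}

\begin{proof}
By compactness, the constant is optimal exactly when some $\cA\neq0$ attains it. Given such a tensor, choose $\bx$ with $\|A_{(1)}^\T\bx\|^2=D$. By Proposition~\ref{prop:equality} and \eqref{identity}, the map $f(\mathbf w_2,\dots,\mathbf w_{N-1}):=\cA(\bx,\mathbf w_2\otimes\dots\otimes\mathbf w_{N-1})$ satisfies \eqref{orthogonal}. Given $f$, the nonzero tensor defined by $\cA(\bx,\mathbf w_2\otimes\dots\otimes\mathbf w_{N-1}):=x_1f(\mathbf w_2,\dots,\mathbf w_{N-1})$ meets the criterion.

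For $n=1,2,4,8$, take for $f$ the product, bracketed from the left, in the real numbers, complex numbers, quaternions or octonions. Conversely, fixing all but two arguments of $f$ at unit vectors gives a bilinear map $g:\R^n\times\R^n\to\R^n$ with $\|g(\bu,\bv)\|=\|\bu\|\|\bv\|$. Hurwitz's theorem \cite{hurwitz} states that such a map exists only for $n\in\{1,2,4,8\}$.
\end{proof}

The maps \eqref{orthogonal} are the orthogonal tensors of Li, Nakatsukasa, Soma and Uschmajew \cite[Proposition~3.2]{lnsu}, and the use of Hurwitz's theorem follows their paper. For $I_1=1$ and $I_2\leq\dots\leq I_N$, Proposition~\ref{prop:equality} and Corollary~\ref{cor:sharp} are due to them, see \cite[Theorem~3.5 and Section~4]{lnsu}. The addition here is that $I_1$ is arbitrary.

\end{document}
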